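# Drift-Corrected Euler Approximations of Every Order for Smooth Elliptic Diffusions Observed at Discrete Times with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood inference for a noisily observed diffusion is commonly carried out on an Euler-Maruyama chain with $m$ steps between observations, at the price of an error of order $1/m$. We ask whether this low order is forced by the Gaussian form of the transitions. For a family of scalar equations with multiplicative noise, no fixed cycle of Gaussian steps with uniformly smooth coefficients has weak order above two. Nevertheless, for uniformly elliptic diffusions with smooth bounded coefficients, in any dimension and for any $p$, the Euler scheme has total variation error $O(m^{-p})$ at the end of the interval once small travelling waves are added to its drift. The grid and the diffusion coefficient are unchanged. The correction has size $m^{-1/2+\eta}$ for any $\eta>0$, and the exponent $1/2$ cannot be improved in general. Under a moment condition, the error bound extends to polynomially growing drifts with random parameters. For $I$ subjects with $J$ observation intervals each, $(IJ)^{\eta}$ latent points per interval then make the exact and approximate models asymptotically equivalent.

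**Key-words:** Data augmentation, Diffusion process, Euler-Maruyama approximation, Homogenization, Incomplete data model, Mixed effects model, Order barrier, Total variation

## 1 Introduction

The transition density of a stochastic differential equation (SDE) is rarely explicit. A standard remedy is to insert latent points between the observation times and to join them by Euler-Maruyama steps (Pedersen, 1995; Elerian *et al.*, 2001; Eraker, 2001). The result is a true probability model. It can be simulated directly, and the density of its latent path is a product of Gaussian densities.

Donnet and Samson (2005) apply this approach to diffusions with random drift parameters and measurement noise. Using the results of Bally and Talay (1996), they bound the errors on the likelihood and on the posterior distribution by a multiple of the step size. Their Remark 2 points out the resulting conflict: accuracy calls for many latent points, whereas the estimation algorithms deteriorate as the missing data grow. With $I$ subjects and $m$ steps per interval, a bias of order $1/m$ is negligible only if $m\gg\sqrt I$.

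Several improvements are available. Some refine the Gaussian transitions (Kessler, 1997; Shoji and Ozaki, 1998), but to our knowledge no such scheme exceeds weak order two for general non-linear equations. Others give up the Gaussian form. Iguchi *et al.* (2022) obtain a bias $O(m^{-2})$ for elliptic diffusions by iterating a density expansion. Arbitrary orders are reached by small-time expansions (Aït-Sahalia, 2008), polynomial weights (Iguchi and Yamada, 2021) or signed combinations of grids (Alfonsi and Bally, 2021), but these are not probability kernels in general. The exact algorithms of Beskos *et al.* (2006) and Sermaidis *et al.* (2013) have no bias, and require the equation to be reducible to unit noise and a gradient drift.

A further idea is to apply the scheme to a modified equation (Abdulle *et al.*, 2012). For the invariant measure of an ergodic Langevin equation, this works at every order (Abdulle *et al.*, 2014; Bronasco and Laurent, 2024). For transition laws there is an obstacle: the Euler error contains derivatives of order three and higher, while a change of coefficients only affects the first two. For this reason Shardlow (2006) finds modified equations only at the first order and for additive noise, and Debussche and Faou (2012) work with higher-order operators instead of SDEs.

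Our objective is to determine what accuracy a chain of Gaussian steps can attain. We first show, on scalar examples with multiplicative noise, that the obstacle is real for every scheme that repeats a fixed cycle of smooth Gaussian steps. We then show how to overcome it for smooth uniformly elliptic equations. A rapidly oscillating wave in the drift acts on large scales like an operator with derivatives of all orders. Finitely many waves can be tuned to cancel the Euler error up to any given order.

Section 2 sets out the models. Section 3 proves the order barrier. Section 4 contains the main theorem, its construction and two optimality results. Section 5 derives the statistical consequences, which Section 6 applies to a pharmacokinetic model. Section 7 discusses the limits of the results. The longer proofs are in the appendices.

## 2 Data and Model

### 2.1 Incomplete data model

Let $0=t_0<t_1<\dots<t_J\le T$, with $J\geq1$. The observations of one subject follow the model

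$$
\left.\begin{aligned}
Y_j&=Z(t_j)+\varepsilon_j,\qquad \varepsilon_j\sim_{i.i.d.}\mathcal N(0,\sigma^2\,\mathrm{Id}),\\
dZ(t)&=F(Z,t,\Phi)\,dt+\Gamma(Z,t;\gamma)\,dB(t),\qquad Z(0)=Z_0(\Phi),\\
\Phi&\sim\pi(\cdot\,;\beta),
\end{aligned}\right\}\qquad(\mathcal M)
$$

where $Z$ takes values in $\mathbb R^d$, the variables $\Phi$, $B$, $\varepsilon$ are independent, and $\sigma>0$. The parameter is $\theta=(\beta,\gamma,\sigma)\in\Theta$. The model of Donnet and Samson has $d=1$ and $\Gamma=\gamma$.

We write $a=\Gamma\Gamma^{\top}$ and take $\Gamma=a^{1/2}$, which changes no distribution. The total variation distance is $d_{TV}(X,X')=\sup_A|\mathbb P(X\in A)-\mathbb P(X'\in A)|$.

### 2.2 Assumptions on the diffusion

All functions are jointly measurable, and the following bounds are uniform in $\theta$. They are used in Sections 5 and 6.

Assumption **(A1)**: $a$ is smooth in $(x,t)$, each of its derivatives is bounded, and $a_0^{-1}\mathrm{Id}\le a\le a_0\mathrm{Id}$ for some $a_0\ge1$.

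Assumption **(A2)**: $F$ is smooth in $(x,t)$. The function $F$ and each of these derivatives are bounded by polynomials in $|x|+|\phi|$.

Assumption **(A3)**: $Z$ does not explode, and $|\Phi|+\sup_{t\le T}|Z(t)|$ has moments of all orders.

### 2.3 Corrected approximate model

Divide each observation interval into $m$ equal steps. Let $(\tau_n)$ be the resulting grid and $h_n=\tau_n-\tau_{n-1}$. Given a drift $F_m$, the approximate model is

$$
\left.\begin{aligned}
Y_j&=W_{jm}+\varepsilon_j,\qquad W_0=Z_0(\Phi),\\
W_n&=W_{n-1}+h_nF_m(W_{n-1},\tau_{n-1},\Phi;\gamma)+\sqrt{h_n}\,\Gamma(W_{n-1},\tau_{n-1};\gamma)\,\xi_n,
\end{aligned}\right\}\qquad(\mathcal M_m)
$$

with $\Phi$ and $\varepsilon$ as before and independent standard Gaussian vectors $\xi_n$. The usual approximation is $F_m=F$. For every choice of $F_m$, the density of the latent path given $\Phi$ is a product of $Jm$ Gaussian densities.

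## 3 An order barrier for cycles of Gaussian steps

Let $\Gamma:\mathbb R\to(0,\infty)$ be smooth, periodic and non-constant, and consider

$$
dZ=\tfrac12\Gamma\Gamma'(Z)\,dt+\Gamma(Z)\,dB. \tag{1}
$$

With $\Lambda(z)=\int_0^z du/\Gamma(u)$, the process $\Lambda(Z)$ is a Brownian motion. Let $\overline{\Gamma'^2}>0$ be the average of $\Gamma'^2$ over a period in the variable $y=\Lambda(z)$.

A *Gaussian cycle* with $n$ stages approximates a step of length $\Delta$ by

$$
W_i=W_{i-1}+\Delta\,b_i(W_{i-1})+\sqrt{\Delta\,a_i(W_{i-1})}\;\xi_i,\qquad 1\le i\le n,\quad W_0=x.
$$

The functions $b_i$ and $a_i\ge0$ are arbitrary and may depend on $\Delta$. We only require that they and each of their derivatives be bounded uniformly in $\Delta$.

**Theorem 1** *Fix $n$. If a Gaussian cycle satisfies $\sup_x|\mathrm{Var}_x\,\Lambda(W_n)-\Delta|=o(\Delta)$, then the fourth cumulant of $\Lambda(W_n)$ satisfies*

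$$
\liminf_{\Delta\to0}\ \Delta^{-3}\sup_x\ \mathrm{cum}_{4,x}\,\Lambda(W_n)\ \ge\ \frac{5\,\overline{\Gamma'^2}}{n^2}.
$$

*Hence no Gaussian cycle reproduces the first four moments of $\Lambda(Z(\Delta))-\Lambda(x)$ with error $o(\Delta^3)$ uniformly in $x$. In this sense its weak order for (1) is at most two.*

**Proof:** Condition on $W_{i-1}=z$ and write $a=a_i(z)$. For smooth functions of $W_i$ with bounded derivatives, Taylor's formula gives

$$
\begin{aligned}
\mathrm{cov}(f_1,f_2)&=\Delta a\,f_1'f_2'+O(\Delta^2),\\
\mathrm{cum}(f_1,f_2,f_3)&=\Delta^2a^2(f_1''f_2'f_3'+f_1'f_2''f_3'+f_1'f_2'f_3'')+O(\Delta^3),\\
\mathrm{cum}_4(f)&=\Delta^3a^3(4f'^3f'''+12f'^2f''^2)+O(\Delta^4).
\end{aligned}
$$

The remainder bounds also hold after differentiation in $z$.

Let a dot denote $\partial_y=\Gamma\partial_z$, and put $\kappa=-\Gamma'$ and $\alpha=\alpha_i=a_i/\Gamma^2$. Then $\Lambda''=\kappa/\Gamma^2$ and $\Lambda'''=(\dot\kappa+2\kappa^2)/\Gamma^3$.

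We apply the law of total cumulance backwards from $i=n$. Given $W_i$, the mean of $\Lambda(W_n)$ is $\Lambda(W_i)+O(\Delta)$, and its cumulant of order $l=2,3,4$ is $\Delta^{l-1}v_l(W_i)+O(\Delta^l)$. The $v_l$ vanish at $i=n$, and their values $v_l^-$ at stage $i-1$ are

$$
\begin{aligned}
v_2^-&=v_2+\alpha,\\
v_3^-&=v_3+3\alpha\dot v_2+3\alpha^2\kappa,\\
v_4^-&=v_4+4\alpha\dot v_3+3\alpha\dot v_2^2+6\alpha^2(\ddot v_2+3\kappa\dot v_2)+\alpha^3(4\dot\kappa+20\kappa^2).
\end{aligned}
$$

Set $\mathcal I=v_4+4\dot v_2v_3$. Substitution gives

$$
\mathcal I^--\mathcal I=\partial_y\big(4\alpha v_3+6\alpha^2\dot v_2+4\alpha^3\kappa\big)+15\alpha(\dot v_2+\alpha\kappa)^2+5\alpha^3\kappa^2. \tag{2}
$$

At stage $0$, the function $v_2=\sum_i\alpha_i$ tends to $1$ uniformly. Since $\ddot v_2$ is bounded, $\dot v_2$ tends to $0$ uniformly, so $\mathcal I=v_4+o(1)$. Moreover $\sum_i\alpha_i^3\ge v_2^3/n^2$.

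Sum (2) over the stages, average over $y\in[-L,L]$ and let $L\to\infty$. The derivative term disappears, and $\sup v_4\ge5\overline{\Gamma'^2}/n^2+o(1)$. The last assertion follows because the exact fourth cumulant is zero. □

***Remark 1*** *This parallels the barrier of Sheng (1989) and Suzuki (1991) for splitting methods with positive steps. Here the means and variances are arbitrary functions rather than multiples of given ones. The theorem concerns steps that are Gaussian in the coordinate $z$.*

## 4 Correction of the Euler-Maruyama scheme to every order

### 4.1 Main result

On the time interval $[0,1]$, with $h=1/m$ and a common starting point $x\in\mathbb R^d$, consider

$$
dZ=b(Z,t)\,dt+a^{1/2}(Z,t)\,dB,
$$
$$
W_{n+1}=W_n+h\,(b+g)(W_n,nh)+\sqrt h\,a^{1/2}(W_n,nh)\,\xi_{n+1}. \tag{3}
$$

The norms $C^q$ refer to both variables $(x,t)$.

**Theorem 2** *Fix integers $d,p\ge1$ and $q\ge0$, and numbers $\eta\in(0,1/2)$ and $a_0\ge1$. There is an integer $K$ with the following property. Let $b$ and $a$ be smooth and bounded with bounded derivatives, and let $a_0^{-1}\mathrm{Id}\le a\le a_0\mathrm{Id}$. Then for every $m$ there is a smooth function $g$ such that*

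$$
\|g\|_{C^q}\le C\,m^{-1/2+\eta}\qquad\text{and}\qquad\sup_x\,d_{TV}\big(W_m,Z(1)\big)\le C\,m^{-p}.
$$

*The constant $C$ depends only on $d,p,q,\eta,a_0$ and a bound on $\|b\|_{C^K}+\|a\|_{C^K}$. The value $g(x,t)$ is given by a finite formula in $x$, $t$, $m$ and the derivatives of order at most $K$ of $b$ and $a$ at $(x,t)$.*

Choose an integer $r\geq2$ with $(r-2-4q)/(2r+5)\ge1/2-\eta$, and set

$$
\delta=1/\lfloor m^{1/(2r+5)}\rfloor,\qquad \mu=h/\delta^4=\varkappa\,\delta^{2r+1},\qquad 2^{-2r-5}\le\varkappa\le1 .
$$

Let $\chi$ be smooth and $1$-periodic, zero within distance $1/4$ of the integers, with $\int_0^1\chi^2=1$. The correction has the form

$$
g(x,t)=2\delta^{r-2}\,\chi\Big(\frac t{\delta^3}\Big)\sum_{j=1}^N A_j(x,t)\,a(x,t)k_j\,\cos\Big(\frac{k_j\cdot x}{\delta^2}+\frac{\omega_jt}{\delta^4}\Big). \tag{4}
$$

Each oscillation spans a number of steps that grows with $m$, so the scheme is not a repetition of a fixed cycle. Section 4.2 chooses the waves $(k_j,\omega_j)$ and Section 4.3 chooses their amplitudes. The error estimates are in Appendix A.

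Several classical ideas enter. The correctors are those of homogenization (Bensoussan *et al.*, 1978). Oscillating drifts are known to change the effective velocity and diffusivity (Vergassola and Avellaneda, 1997; Jansons and Lythe, 1998). Writing an error as a positive combination of the quadratic effects of waves goes back to Nash (1954). The additional fact needed here is that travelling waves give independent control of all derivatives up to any prescribed order.

### 4.2 Choice of the waves

Let $\mathcal K$ be the set of symmetric matrices with $a_0^{-1}\mathrm{Id}\le a\le a_0\mathrm{Id}$. Fix an integer $R\ge1$. Let $\mathcal P_R$ be the space of real polynomials in $\zeta\in\mathbb R^d$ of degree at most $R$ without constant term. Write $[f]_R$ for the Taylor polynomial of degree $R$ of $f$ at $\zeta=0$.

For $k\in\mathbb R^d\setminus\{0\}$ and $\omega\in\mathbb R$, define

$$
f^a_{k,\omega}(\zeta)=2c\left(\frac{c^2+\omega^2}{c^2+(\omega+z)^2}-1\right),\qquad c=\tfrac12k\cdot ak,\quad z=k\cdot a\zeta. \tag{5}
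$$

Formula (9) below identifies this function as the averaged effect of one wave.

**Lemma 1** *There are finitely many pairs $(k_j,\omega_j)$, with rationally independent $\omega_j$, such that the functions $f_j=f^a_{k_j,\omega_j}$ have the following properties for $a$ in a neighbourhood of $\mathcal K$.*

1. *The polynomials $[f_j]_R$ span $\mathcal P_R$.*
2. *There are smooth functions $A_{j,0}(a)>0$ with $\sum_jA_{j,0}^2\,[f_j]_R=0$.*

**Proof:** Fix $a\in\mathcal K$ and a non-zero linear form $\ell$ on $\mathcal P_R$. Powers of linear forms span $\mathcal P_R$, so we can choose $k$ such that $\ell(z^l)\ne0$ for some $1\le l\le R$. With $\wp(\omega)=1/(c^2+\omega^2)$, we have

$$
\wp(\omega)\,\ell\big([f^a_{k,\omega}]_R\big)=2c\sum_{l=1}^R\frac{\ell(z^l)}{l!}\,\wp^{(l)}(\omega).
$$

The right-hand side has integral zero in $\omega$. Its Fourier transform is a non-zero polynomial times a positive function, so it does not vanish identically. It therefore takes a positive value.

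Positivity is an open condition in $(a,\ell,\omega)$. By compactness of $\mathcal K$ and of the unit sphere, there are a finite family and $c_0>0$ with

$$
\max_j\,\ell([f_j]_R)\ge c_0|\ell|\qquad\text{for all }\ell\text{ and all }a\in\mathcal K .
$$

With a smaller $c_0$, this persists near $\mathcal K$ and after a small perturbation that makes the $\omega_j$ rationally independent. It implies the first property.

The function $\ell\mapsto\sum_j\exp\ell([f_j]_R)$ is now coercive, with positive definite Hessian. Its minimizer $\ell_a$ is smooth in $a$ by the implicit function theorem. The vanishing of the gradient at $\ell_a$ is the second property, with $A_{j,0}^2=\exp\ell_a([f_j]_R)$. □

### 4.3 Choice of the amplitudes

We look for a time-dependent differential operator that intertwines the corrected scheme with the diffusion, and that equals the identity at $t=0$ and $t=1$.

#### 4.3.1 Symbols

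Introduce fast variables $s\in\mathbb R/\mathbb Z$ and $\psi\in(\mathbb R/2\pi\mathbb Z)^N$. Let $\mathcal A$ be the real algebra generated by:

- the smooth functions of $(a,s)$, for $a$ near $\mathcal K$;
- the trigonometric polynomials in $\psi$;
- $\varkappa$, the entries of $b$, and the $(x,t)$-derivatives of the entries of $a$ and $b$, all treated as indeterminates.

This algebra is stable under differentiation in $x,t,s,\psi$ and under averaging in $s$ or $\psi$. An element with zero average in $s$ has a primitive in $s$ that belongs to $\mathcal A$. The average in $\psi$ is denoted $\langle\cdot\rangle$.

Elements of $\mathcal A$ are evaluated at $s=t/\delta^3$ and $\psi_j=k_j\cdot x/\delta^2+\omega_jt/\delta^4$. Under this evaluation, $\delta^2\nabla$ and $\delta^4\partial_t$ correspond to

$$
\mathcal D=\mathcal D_0+\delta^2\nabla_x,\quad\text{where }\mathcal D_0=\sum_jk_j\partial_{\psi_j},\qquad\text{and}\qquad \mathcal T=\omega\cdot\partial_\psi+\delta\partial_s+\delta^4\partial_t .
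$$

A *symbol* is a formal series $U=\sum\delta^iU_{i,\alpha}\zeta^\alpha$ with coefficients in $\mathcal A$. A finite sum defines the operator $\mathrm{Op}\,U=\sum\delta^iU_{i,\alpha}(\delta^2\nabla)^\alpha$. By Leibniz's rule, composition of operators corresponds to

$$
U\#V=\sum_\alpha\frac1{\alpha!}\,\partial_\zeta^\alpha U\;\mathcal D^\alpha V .
$$

We use this formula for infinite series in two cases only: when each power of $\delta$ in $U$ multiplies a polynomial in $\zeta$, and when $V$ does not depend on $\psi$. In both cases every coefficient of $U\#V$ is a finite sum.

The generator of $Z$, multiplied by $\delta^4$, has symbol $H=\frac12\zeta\cdot a\zeta+\delta^2b\cdot\zeta$. Writing $g=\delta^{r-2}w$, one Euler step has formal symbol $\exp(\mu H_w)$, where $H_w=H+\delta^rw\cdot\zeta$ and the exponential uses the ordinary product. One exact step has formal symbol $P=\sum_l\mu^lP_l$, where

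$$
P_0=1,\qquad (l+1)P_{l+1}=\mathcal TP_l+H\#P_l .
$$

The symbol $P$ does not depend on $(s,\psi)$. The defect of a symbol $S$ is

$$
\begin{aligned}
\mathcal E(S,w)&=\mu^{-1}\big[\exp(\mu H_w)\#(e^{\mu\mathcal T}S)-S\#P\big]\\
&=\mathcal TS+H\#S-S\#H+\delta^rw\cdot(\zeta+\mathcal D)S+\mu\,\mathcal R(S,w).
\end{aligned}\tag{6}
$$

No operation in $\mathcal R$ lowers the power of $\delta$. Each coefficient of $\mathcal E$ involves finitely many coefficients of $S$ and $w$.

#### 4.3.2 Cancellation of the defect

**Lemma 2** *There are a symbol $S$ and series $A_j=\sum_i\delta^iA_{j,i}$, with $A_{j,i}\in\mathcal A$ independent of $(s,\psi)$, such that for $w=2\chi(s)\sum_jA_j\,ak_j\cos\psi_j$:*

1. *$\mathcal E(S,w)$ contains no monomial of degree at most $R$ in $\zeta$;*
2. *$S=1$ at $s=0$.*

**Proof:** Write $w=\sum\delta^iw_i$ and seek

$$
S=1+\delta^r\widetilde S+\delta^{2r-1}\overline S,\qquad\widetilde S=\sum_i\delta^i\widetilde S_i,\quad\overline S=\sum_i\delta^i\overline S_i,
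$$

where $\langle\widetilde S\rangle=0$ and $\overline S$ does not depend on $\psi$.

The linear map $S\mapsto\mathcal TS+H\#S-S\#H$ commutes with $\langle\cdot\rangle$ and sends $1$ to $0$. It sends $\overline S$ to $\delta\partial_s\overline S+O(\delta^2)$ and $\widetilde S$ to $\mathcal L\widetilde S+O(\delta)$, where

$$
\mathcal L=\omega\cdot\partial_\psi+\zeta\cdot a\mathcal D_0+\tfrac12\mathcal D_0\cdot a\mathcal D_0 .
$$

Since $\langle w\rangle=0$ and $\mu=\varkappa\delta^{2r+1}$, equation (6) splits into

$$
\mathcal E-\langle\mathcal E\rangle=\delta^r\big(\mathcal L\widetilde S+w\cdot\zeta+\delta\mathcal R_1\big), \tag{7}
$$
$$
\langle\mathcal E\rangle=\delta^{2r}\big(\partial_s\overline S+\langle w\cdot(\zeta+\mathcal D_0)\widetilde S\rangle+\delta\mathcal R_2\big). \tag{8}
$$

The coefficients of $\delta^i$ in $\delta\mathcal R_1$ and $\delta\mathcal R_2$ involve only unknowns of index less than $i$.

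For $n\in\mathbb Z^N$ and $k=\sum n_jk_j$, the operator $\mathcal L$ multiplies $e^{\mathrm in\cdot\psi}$ by

$$
\mathrm i\,n\cdot\omega-\tfrac12k\cdot ak+\mathrm i\,k\cdot a\zeta .
$$

If $n\ne0$, then $n\cdot\omega\neq0$, so this factor is invertible as a power series in $\zeta$. Hence $\mathcal L$ is invertible on symbols with zero average. Its inverse preserves real symbols and acts pointwise in $s$.

For one wave, in the notation of (5),

$$
-\mathcal L^{-1}(2z\cos\psi)=2\,\mathrm{Re}\,\frac{z\,e^{\mathrm i\psi}}{c-\mathrm i(\omega+z)},\qquad 2\,\mathrm{Re}\,\frac{z(z+2\mathrm ic)}{c-\mathrm i(\omega+z)}=f^a_{k,\omega}(\zeta).
$$

Products of distinct waves have zero average. Therefore

$$
-\big\langle w_i\cdot(\zeta+\mathcal D_0)\,\mathcal L^{-1}(w_{i'}\cdot\zeta)\big\rangle=\chi^2\sum_jA_{j,i}A_{j,i'}f_j. \tag{9}
$$

We now solve (7) exactly and (8) up to degree $R$, by induction on $i$. We maintain three properties:

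- (a) $\widetilde S_i$ and $\overline S_i$ vanish at $\zeta=0$;
- (b) $\widetilde S_i$ vanishes for $|s|<1/4$;
- (c) $\overline S_i$ vanishes at $s=0$.

For $i=0$, take $A_{j,0}$ from Lemma 1, $\widetilde S_0=-\mathcal L^{-1}(w_0\cdot\zeta)$ and $\overline S_0=0$. By (9) and Lemma 1, both equations hold at this order.

For $i\ge1$, equation (7) is solved by

$$
\widetilde S_i=-\mathcal L^{-1}(w_i\cdot\zeta+U_i),
$$

where $U_i$ is the coefficient of $\delta^{r+i}$ in $\mathcal E-\langle\mathcal E\rangle$, computed from the earlier unknowns alone. For $|s|<1/4$ these unknowns do not depend on $\psi$, and all operations are local in $s$. So $U_i$ vanishes there, which gives (b).

By (9), the coefficient of $\delta^{2r+i}$ in (8) becomes

$$
\partial_s\overline S_i+2\chi^2\sum_jA_{j,0}A_{j,i}f_j+V_i ,
$$

where $V_i$ is determined by the earlier unknowns. If $S=1$ at $\zeta=0$, then both products in the first line of (6) equal $1$ at $\zeta=0$. By (a), it follows that $U_i$ and $V_i$ vanish at $\zeta=0$.

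The map $(x_j)\mapsto\sum x_j[f_j]_R$ is onto $\mathcal P_R$, and its least-norm right inverse is smooth in $a$. We can therefore choose $A_{j,i}\in\mathcal A$ such that

$$
2\sum_jA_{j,0}A_{j,i}[f_j]_R=-\int_0^1[V_i]_R\,ds .
$$

Finally, put

$$
\overline S_i=-\int_0^s\Big[2\chi^2\sum_jA_{j,0}A_{j,i}f_j+V_i\Big]_R\,ds' .
$$

This is periodic in $s$ because $\int_0^1\chi^2=1$. Properties (a) and (c) hold, which completes the induction. The second assertion follows from (b) and (c). □

### 4.4 Optimality

**Theorem 3**

1. *For equation (1), there are $c,C>0$ and $m_0$ such that, for all $m\ge m_0$ and every bounded measurable $g$, the scheme (3) satisfies*
$$
\sup_x\,d_{TV}\big(W_m,Z(1)\big)\ge \frac cm-C\|g\|_\infty^2 .
$$
2. *Let $e_m>0$ satisfy $m^pe_m\to0$ for every $p$. There is a scalar equation with $a=1$ and a smooth drift, bounded with bounded derivatives, such that for $x=0$ and any choice of corrections, $d_{TV}(W_m,Z(1))/e_m\to\infty$.*

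The proof is in Appendix B. By the first part, an error $o(1/m)$ for (1) already requires a correction of size at least a constant times $m^{-1/2}$. In particular, no correction $hg_1+\dots+h^lg_l$ with bounded coefficients improves the order. By the second part, no single rate faster than all powers of $1/m$ holds for all smooth equations.

## 5 Error induced on the statistical model

Let $F^\rho(x,t,\phi)=F(x,t,\phi)\,\vartheta(x/\rho)\,\mathbf 1_{|\phi|\le\rho}$, where $\vartheta$ is smooth, compactly supported and equal to $1$ on the unit ball. Densities under $\mathcal M$ and $\mathcal M_m$ are denoted $p_\bullet$ and $q_\bullet$.

**Theorem 4** *Assume (**A1**)–(**A3**) and fix an integer $p\ge1$. For every $m$ there is a drift $F_m=F^\rho+g$, not depending on $\beta$ or $\sigma$, where $\rho$ is a positive power of $m$ and $\int_{t_{j-1}}^{t_j}\sup_x|g|^2dt\le Cm^{-1/4}$, such that the following hold. The constant $C$ does not depend on $m$, $\theta$, $I$, $J$ or the observation times.*

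1. *The laws of $(\Phi,(Z(t_j))_j,Y)$ under $\mathcal M$ and of $(\Phi,(W_{jm})_j,Y)$ under $\mathcal M_m$ are within $CJm^{-p}$ in total variation.*
2. *The likelihoods satisfy*
$$
\sup_y|p_Y(y;\theta)-q_Y(y;\theta)|\le C(2\pi\sigma^2)^{-d(J+1)/2}Jm^{-p}.
$$
3. *For $I$ independent subjects, the laws of the whole data set under the two models are within $CIJm^{-p}$. For any prior on $\Theta$, with data drawn from the exact Bayesian model,*
$$
\mathbb E\,d_{TV}(p_{\theta|Y},q_{\theta|Y})\le2CIJm^{-p}.
$$

**Proof:** Let $K$ be given by Theorem 2 for the order $2p$, with $q=0$ and $\eta=1/6$. By (**A2**), there is $\nu\ge1$ with $\|F^\rho\|_{C^K}\le C\rho^\nu$ for $\rho\ge1$. Take $\rho=m^{1/(8\nu)}$. By (**A3**) and Markov's inequality, the diffusions with drifts $F$ and $F^\rho$ coincide on $[0,T]$ outside an event of probability $O(m^{-p})$.

Group the steps of each observation interval into $n=\lfloor m^{1/4}\rfloor$ consecutive blocks of nearly equal size. A block $[t',t'+u]$ has at least $m^{3/4}/2$ steps, and $u\le4Tm^{-1/4}$. Rescale its time by $u$ and space by $\sqrt u$. The coefficients become

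$$
\sqrt u\,F^\rho(\sqrt u\,x,t'+ut,\phi)\qquad\text{and}\qquad a(\sqrt u\,x,t'+ut;\gamma).
$$

Their $C^K$ norms are uniformly bounded, since $\sqrt u\,\rho^\nu\le2\sqrt T$.

Apply Theorem 2 on each block and scale back. The correction is measurable in $(\phi,\gamma)$ because it is given by a finite formula. Each block contributes $O(m^{-1/2})$ to $\int\sup_x|g|^2dt$, and its transition kernel has error $O(m^{-3p/2})$. Coupling the two Markov chains block by block gives a total error $O(Jnm^{-3p/2})=O(Jm^{-p})$. Using the same $\Phi$ and $\varepsilon$ in both models proves part 1.

Part 2 follows because the conditional density of $Y$ lies between $0$ and $(2\pi\sigma^2)^{-d(J+1)/2}$.

For part 3, couple the subjects independently. The joint laws of $(\theta,Y)$, and hence the marginal laws of $Y$, are then within $CIJm^{-p}$. The expected distance between the posteriors is the distance between $p_Yp_{\theta|Y}$ and $p_Yq_{\theta|Y}$. The triangle inequality through $q_Yq_{\theta|Y}$ concludes. □

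***Remark 2*** *Fix any $\eta>0$, and take $m=\lceil(IJ)^\eta\rceil$ and $p>1/\eta$. The bound in part 3 tends to zero uniformly in $\theta$ as $IJ\to\infty$. Every estimator, test or confidence region then has asymptotically the same distribution under both models. No identifiability condition is needed.*

## 6 A pharmacokinetic example

Consider the one-compartment model

$$
dZ=\Big(\frac{Dose\cdot K_aK_e}{Cl}\,e^{-K_at}-K_e\,e(Z)\Big)dt+\gamma\,dB,
$$

with a fixed initial value and log-normal individual parameters. The choice $e(x)=x$ is the Theophyllin model of Donnet and Samson. The choice $e(x)=\tanh x$ gives saturable elimination. More generally, let $e$ be smooth, with derivatives of polynomial growth and $xe(x)\ge0$. Let the log-normal parameters range over a compact set, and $\gamma$ over a compact subset of $(0,\infty)$.

Assumption (**A1**) is immediate. With $\phi=(K_e,K_a,1/Cl)\in(0,\infty)^3$, assumption (**A2**) holds. Since $xF\le Dose\cdot\phi_1\phi_2\phi_3|x|$, Itô's formula and the Burkholder-Davis-Gundy inequality bound each conditional moment of $\sup_t|Z(t)|$ by a polynomial in $|\phi|$. Log-normal variables have all moments, so (**A3**) holds.

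For a fixed sampling schedule, Theorem 4 thus makes the discretization error negligible with $I^\eta$ latent points per interval, for any $\eta>0$.

## 7 Discussion

For smooth elliptic diffusions, Gaussian transitions impose no finite limit on the order of an approximate model. Theorem 1 shows that repeating a fixed cycle of steps can impose one. Theorem 2 removes it by a small change of the drift alone, so the number of latent points per observation can grow more slowly than any prescribed power of the sample size.

The results are asymptotic. The correction depends on the target order, the constants produced by the proof are large, and we make no claim of a numerical gain at moderate $m$. High accuracy is proved at the observation times, not at every latent point. The correction also depends on $\gamma$, so the closed-form EM update of this parameter is lost. The mixing of MCMC algorithms on $\mathcal M_m$ is not studied here.

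Two questions remain open. One is whether analytic coefficients allow an error $\exp(-m^c)$. The other is the hypoelliptic case, since Lemma 1 uses the invertibility of $a$.

## References

Abdulle, A., Cohen, D., Vilmart, G. and Zygalakis, K. (2012). High weak order methods for stochastic differential equations based on modified equations. *SIAM J. Sci. Comput.* **34**, A1800–A1823.

Abdulle, A., Vilmart, G. and Zygalakis, K. (2014). High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* **52**, 1600–1622.

Aït-Sahalia, Y. (2008). Closed-form likelihood expansions for multivariate diffusions. *Ann. Statist.* **36**, 906–937.

Alfonsi, A. and Bally, V. (2021). A generic construction for high order approximation schemes of semigroups using random grids. *Numer. Math.* **148**, 743–793.

Bally, V. and Talay, D. (1996). The law of the Euler scheme for stochastic differential equations (II): convergence rate of the density. *Monte Carlo Methods Appl.* **2**, 93–128.

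Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.

Beskos, A., Papaspiliopoulos, O., Roberts, G. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. Roy. Statist. Soc. Ser. B* **68**, 333–382.

Bronasco, E. and Laurent, A. (2024). Hopf algebra structures for the backward error analysis of ergodic stochastic differential equations. arXiv:2407.07451.

Debussche, A. and Faou, E. (2012). Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.* **50**, 1735–1752.

Donnet, S. and Samson, A. (2005). Parametric estimation for diffusion processes from discrete-time and noisy observations. Research Report 5809, INRIA.

Elerian, O., Chib, S. and Shephard, N. (2001). Likelihood inference for discretely observed nonlinear diffusions. *Econometrica* **69**, 959–993.

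Eraker, B. (2001). MCMC analysis of diffusion models with application to finance. *J. Bus. Econ. Statist.* **19**, 177–191.

Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16**, 343–360.

Gobet, E. and Labart, C. (2008). Sharp estimates for the convergence of the density of the Euler scheme in small time. *Electron. Commun. Probab.* **13**, 352–363.

Iguchi, Y., Beskos, A. and Graham, M. (2022). Parameter estimation with increased precision for elliptic and hypo-elliptic diffusions. arXiv:2211.16384.

Iguchi, Y. and Yamada, T. (2021). Operator splitting around Euler-Maruyama scheme and high order discretization of heat kernels. *ESAIM Math. Model. Numer. Anal.* **55**, S323–S367.

Jansons, K. and Lythe, G. (1998). Stochastic Stokes drift. *Phys. Rev. Lett.* **81**, 3136–3139.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* **24**, 211–229.

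Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* **60**, 383–396.

Pedersen, A. R. (1995). A new approach to maximum likelihood estimation for stochastic differential equations based on discrete observations. *Scand. J. Statist.* **22**, 55–71.

Sermaidis, G., Papaspiliopoulos, O., Roberts, G., Beskos, A. and Fearnhead, P. (2013). Markov chain Monte Carlo for exact inference for diffusions. *Scand. J. Statist.* **40**, 294–321.

Shardlow, T. (2006). Modified equations for stochastic differential equations. *BIT* **46**, 111–125.

Sheng, Q. (1989). Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.* **9**, 199–212.

Shoji, I. and Ozaki, T. (1998). Estimation for nonlinear stochastic differential equations by a local linearization method. *Stochastic Anal. Appl.* **16**, 733–752.

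Suzuki, M. (1991). General theory of fractal path integrals with applications to many-body theories and statistical physics. *J. Math. Phys.* **32**, 400–407.

Vergassola, M. and Avellaneda, M. (1997). Scalar transport in compressible flow. *Physica D* **106**, 148–166.

## A Proof of Theorem 2

The integer $r$ is fixed as in Section 4.1. The integers $R$ and $M$ are chosen in step 4, independently of $m$, $b$ and $a$. Only finitely many derivatives of $b$ and $a$ are used, which determines $K$.

**1. Definition of the correction.** Take $S$ and $w$ from Lemma 2. The coefficients of $\delta^i\zeta^\alpha$ in $\mathcal E(S,w)$ with $i+|\alpha|\le R$ vanish, and they involve finitely many coefficients of $S$ and $w$. Truncate $S$ and the $A_j$ to finite sums that retain these coefficients, and keep the same notation. The listed coefficients of $\mathcal E$ still vanish, and $S$ still equals $1$ at $s=0$.

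Define $g$ by (4). Each derivative costs at most $\delta^{-4}$, so

$$
\|g\|_{C^q}\le C\delta^{r-2-4q}\le Cm^{-1/2+\eta}.
$$

Let $\mathbf S_t$ be $\mathrm{Op}\,S$ at time $t$. Since $\delta^{-3}$ is an integer, $\mathbf S_0=\mathbf S_1=\mathrm{Id}$, and $g=0$ for $t\ge1-\delta^3/4$. By enlarging $C$, we may assume that $\delta$ is small.

**2. Low frequencies.** Let $\mathbf Q_t$ be the transition operator of the corrected Euler step from time $t$. Let $\mathbf P_{t,t'}$ be that of the diffusion. For a sufficiently large fixed integer $K_0$, put

$$
\mathcal N(f)=\max_{|\alpha|\le K_0}\delta^{7|\alpha|/4}\|\partial^\alpha f\|_\infty,\qquad\text{so that}\qquad\|(\delta^2\nabla)^\alpha f\|_\infty\le\delta^{|\alpha|/4}\mathcal N(f).
$$

The moment bounds for derivatives of the stochastic flow (Kunita, 1990) give

$$
\|\partial^\alpha\mathbf P_{t,t'}f\|_\infty\le C\max_{|\alpha'|\le|\alpha|}\|\partial^{\alpha'}f\|_\infty. \tag{10}
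$$

In particular, $\mathcal N(\mathbf P_{t,t'}f)\le C\mathcal N(f)$.

We use three Taylor expansions, each summed over $l\le R+1$.

(a) Dynkin's formula with frozen coefficients gives $\mathbf Q_tv=\sum\mu^l\,\mathrm{Op}(H_w^l)v/l!$, with a remainder bounded by $C\mu^{R+2}\max_{|\alpha|\le2R+4}\|(\delta^2\nabla)^\alpha v\|_\infty$. For $v=\mathbf S_{t+h}f$, this is $O(\mu^{R+2}\mathcal N(f))$.

(b) The coefficients of $\mathbf S_{t+h}$ differ from those of $\sum\mu^l\mathcal T^lS/l!$ at time $t$ by $O(\mu^{R+2})$. The same holds after applying any fixed power of $\delta^2\nabla$.

(c) Dynkin's formula gives $\mathbf P_{t,t+h}f=\sum\mu^l\,\mathrm{Op}(P_l)f$, with a remainder equal to $\mu^{R+2}$ times a weighted average over $t'\in[t,t+h]$ of $\mathbf P_{t,t'}\mathrm{Op}(P_{R+2})f$, the symbol being evaluated at $t'$. By (10), its image under $\mathbf S_t$ is $O(\mu^{R+2}\mathcal N(f))$.

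Together they give

$$
\mathbf Q_t\mathbf S_{t+h}f-\mathbf S_t\mathbf P_{t,t+h}f=\mu\,\mathrm{Op}(\widehat{\mathcal E})f+O\big(\mu^{R+2}\mathcal N(f)\big),
$$

where $\widehat{\mathcal E}$ is a finite symbol equal to $\mathcal E(S,w)$ modulo $\mu^{R+1}$. Each of its monomials $\delta^i\zeta^\alpha$ has $i+|\alpha|>R$, and contributes at most $C\delta^{i+|\alpha|/4}\mathcal N(f)$. Hence

$$
\|\mathbf Q_t\mathbf S_{t+h}f-\mathbf S_t\mathbf P_{t,t+h}f\|_\infty\le C\mu\,\delta^{R/4}\mathcal N(f).
$$

Because $\mathbf S_0=\mathbf S_1=\mathrm{Id}$, the difference $\mathbb E_xf(W_m)-\mathbb E_xf(Z(1))$ is the telescoping sum

$$
\sum_{n=0}^{m-1}\mathbf Q_0\cdots\mathbf Q_{(n-1)h}\big(\mathbf Q_{nh}\mathbf S_{(n+1)h}-\mathbf S_{nh}\mathbf P_{nh,(n+1)h}\big)\mathbf P_{(n+1)h,1}f\,(x).
$$

The $\mathbf Q_t$ are contractions in the uniform norm, and $m\mu=\delta^{-4}$. Taking $f(x)=e^{\mathrm i\lambda\cdot x}$ gives

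$$
\big|\mathbb E_xe^{\mathrm i\lambda\cdot W_m}-\mathbb E_xe^{\mathrm i\lambda\cdot Z(1)}\big|\le C\delta^{R/4-4}\qquad\text{for }|\lambda|\le\delta^{-7/4}. \tag{11}
$$

**3. High frequencies.** We show that for every integer $M\ge1$,

$$
|\mathbb E_xe^{\mathrm i\lambda\cdot W_m}|+|\mathbb E_xe^{\mathrm i\lambda\cdot Z(1)}|\le C_M|\lambda|^{-4M/5}\qquad\text{for }|\lambda|\ge\delta^{-7/4}. \tag{12}
$$

The argument is a higher-order form of the freezing method of Fournier and Printems (2010).

If $h\ge|\lambda|^{-9/5}$, conditioning on $W_{m-1}$ bounds the first term by $\exp(-|\lambda|^{1/5}/(2a_0))$. In the remaining cases, choose $u\in[|\lambda|^{-9/5},2|\lambda|^{-9/5}]$, taking a multiple of $h$ for the scheme. For small $\delta$ we have $u\le2\delta^{63/20}\le\delta^3/4$. On $[1-u,1]$ the correction thus vanishes, and either process can be realized as a solution of

$$
dX_t=b(X_{\underline t},\underline t)\,dt+\Gamma(X_{\underline t},\underline t)\,dB_t ,
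$$

where $\underline t$ is $t$ for the diffusion and the preceding grid point for the scheme.

Condition on $X_{1-u}=y$. Replace $b$ and $\Gamma$ by their spatial Taylor polynomials of degree $M$ at $y$. Let $X^{(i)}$ be the Picard iterates of the resulting equation, starting from $X^{(0)}=y$. By induction and the Burkholder-Davis-Gundy inequality, in every $L^\nu$ with $\nu<\infty$ and uniformly in $t$,

$$
\|X_t^{(i)}-y\|\le C\sqrt u,\qquad\|X_t-X_t^{(i)}\|\le Cu^{(i+1)/2}\qquad(i\le M).
$$

Indeed, the integrands defining $X$ and $X^{(i+1)}$ differ by $O(u^{(i+1)/2}+u^{(M+1)/2})$, and integration gains a factor $\sqrt u$. Products and integrals preserve finite Wiener chaos expansions. So $X_1^{(M)}$ has chaos degree bounded in terms of $M$.

Let $G=\Gamma(y,1-u)(B_1-B_{1-u})$, $D=X_1-y-G$ and $D'=X_1^{(M)}-y-G$. Both $D$ and $D'$ are $O(u)$ in every $L^\nu$. The variable $\Upsilon=\sum_{l<M}(\mathrm i\lambda\cdot D')^l/l!$ has chaos degree at most some $M'=M'(M)$, and

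$$
\|\Upsilon-e^{\mathrm i\lambda\cdot D}\|_{L^2}\le C(|\lambda|u)^M+C|\lambda|u^{(M+1)/2}\le C|\lambda|^{-4M/5}.
$$

In particular, $\|\Upsilon\|_{L^2}\le C$.

Put $v=\mathrm{Var}(\lambda\cdot G)\ge|\lambda|^{1/5}/a_0$. The projection of $e^{\mathrm i\lambda\cdot G}$ on the chaoses of degree at most $M'$ has squared norm $e^{-v}\sum_{l\le M'}v^l/l!$. By the Cauchy-Schwarz inequality, $\mathbb E[e^{\mathrm i\lambda\cdot G}\Upsilon]$ decays faster than every power of $|\lambda|$. All bounds are uniform in $y$, which proves (12).

**4. Total variation.** Choose $R$ and $M$ so large that, by (11) and (12), both characteristic functions are integrable and their difference has $L^1$ norm at most $Cm^{-p(1+d/2)}$. By Fourier inversion, the two densities differ uniformly by at most this amount.

The coefficients are bounded, so $W_m-x$ and $Z(1)-x$ have bounded second moments. Separating the ball of centre $x$ and radius $\varrho$ from its complement gives

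$$
d_{TV}\big(W_m,Z(1)\big)\le C\varrho^dm^{-p(1+d/2)}+C\varrho^{-2}.
$$

The choice $\varrho=m^{p/2}$ completes the proof. □

## B Proof of Theorem 3

**1.** Put $G=\|g\|_\infty$. We may assume $G\le1$, since otherwise the bound is trivial for $C\ge c$. Let $X_n=\Lambda(W_n)$ and $y_0=\Lambda(x)$. When $g=0$, Taylor's formula gives the increment

$$
\sqrt h\,\xi-\tfrac h2\Gamma'(\xi^2-1)+h^{3/2}\Big(-\tfrac12\Gamma'^2\xi+\tfrac16(2\Gamma'^2-\Gamma\Gamma'')\xi^3\Big)+O(h^2).
$$

Its moments expand in integer powers of $h$. The first and third are $O(h^2)$, the fourth is $3h^2+O(h^3)$, and the second is $h+h^2(\frac32\Gamma'^2-\Gamma\Gamma'')+O(h^3)$. Restoring $g$, for smooth $v$ with bounded derivatives we obtain

$$
\mathbb E[v(X_{n+1})\mid X_n]=\Big(e^{h\partial_y^2/2}v+h\frac g\Gamma\,\partial_yv+h^2\sum_{l=1}^3\alpha_l\,\partial_y^lv\Big)(X_n)+O(h^2G+h^3).
$$

Here the $\alpha_l$ are bounded periodic functions of $y$, and $\alpha_2=\frac34\Gamma'^2-\frac12\Gamma\Gamma''$. Since $dy=dz/\Gamma$, the average of $\alpha_2$ is $\frac34\overline{\Gamma'^2}$.

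Apply this to $v_n(y)=e^{-(1-nh)/2}\cos(y-y_0)$, which satisfies $e^{h\partial_y^2/2}v_{n+1}=v_n$. Summation gives

$$
\mathbb E\cos(X_m-y_0)-e^{-1/2}=\sum_{n<m}\mathbb E\Big(h\frac g\Gamma\,\partial_yv_{n+1}+h^2\sum_l\alpha_l\,\partial_y^lv_{n+1}\Big)(X_n)+O(hG+h^2). \tag{13}
$$

For uniformly elliptic equations whose coefficients are smooth and bounded with bounded derivatives, Gobet and Labart (2008) bound the difference between the exact and uncorrected Euler densities at time $t\le1$ by $Cht^{-(d+1)/2}\exp(-c|x'-x|^2/t)$. At grid times, the two laws are therefore within $C\sqrt h$ in total variation. The Kullback-Leibler divergence between the corrected and uncorrected chains is at most $CG^2$. By Pinsker's inequality,

$$
d_{TV}(X_n,\,y_0+B_{nh})\le C(G+\sqrt h).
$$

Replacing $X_n$ by $y_0+B_{nh}$ on the right of (13) thus costs at most $C(G+h)(G+\sqrt h)$.

Now average over $y_0\in[-L,L]$ and let $L\to\infty$. For a bounded function $\alpha$, the averages of $\alpha(y_0+B_{nh})$ and $\alpha(y_0)$ differ by $O(|B_{nh}|/L)$. Since $\mathbb E\sin B_{nh}=0$, all terms with an odd derivative disappear, including those containing $g$. The remaining terms sum to $-\frac34\overline{\Gamma'^2}\,h\,e^{-(1-h)/2}$.

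The left side of (13) is at most $2d_{TV}(W_m,Z(1))$ in absolute value. Hence

$$
2\sup_xd_{TV}\big(W_m,Z(1)\big)\ge\tfrac34e^{-1/2}\,\overline{\Gamma'^2}\,h-C\big(G^2+G\sqrt h+h^{3/2}\big).
$$

Young's inequality applied to $G\sqrt h$ gives the claim for small $h$. □

**2.** Let $c_n=c\,(ne_n+e^{-\sqrt n})$, with $c>0$ so small that $\sum_{n\ge1}c_n\le1/2$. Put

$$
v(x,t)=1+\sum_{n\ge1}c_ne^{-n^2(1-t)/2}\cos nx,\qquad b=\partial_x\log v .
$$

The $c_n$ decay faster than every power, so $b$ is smooth and bounded with bounded derivatives. Since $\partial_tv+\frac12\partial_x^2v=0$, Girsanov's theorem shows that $Z(1)$ has density $v(\cdot,1)/v(0,0)$ with respect to the standard Gaussian law.

For a standard Gaussian $\xi$, every $\mathbb E[\cos m\xi\cos n\xi]$ is non-negative, and $\mathbb E\cos^2m\xi\ge1/2$. Hence $\mathbb E\cos(mZ(1))\ge c_m/3$.

The last step of the scheme is conditionally Gaussian with variance $1/m$. So $|\mathbb E\cos(mW_m)|\le e^{-m/2}$, whatever the correction. For large $m$,

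$$
2\,d_{TV}\big(W_m,Z(1)\big)\ge c_m/3-e^{-m/2}\ge c\,m\,e_m/3 .\qquad\square
$$
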